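# Publishing Private Labels without Statistical Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization with private class labels can publish noisy label counts and leave the learning to outsiders, as Iyer, Nath and Sarawagi proposed for class ratio estimation. We determine when such publication has no statistical cost in large samples. For any fixed ε > 0 we give one ε-label-private release, made with no knowledge of the distribution or of the later analyses. From it an analyst can reproduce *every* asymptotically linear estimator: the reconstruction differs from the value on the N true records by o(N^{-1/2}) in probability. The estimator is a black box and no smoothness is assumed. We require only that label probabilities be bounded away from zero. Thus every semiparametric efficiency bound attainable from the true labels remains attainable from the release. We also prove a converse. No such release exists if ε tends to zero, if the number of independent data owners is proportional to N, if labels are continuous or arbitrarily rare, or if features must be protected too.

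## 1. INTRODUCTION

Hospitals and survey agencies often hold records whose features can be shared but whose labels cannot. Iyer, Nath and Sarawagi [15] studied how such owners can help an outside analyst estimate class ratios. Their owners publish perturbed label proportions for a few large sets, and all learning takes place beyond the owners' trust boundary. They showed that one estimator tolerates one such mechanism well.

This leaves open how much the analyst must lose by standing outside that boundary. A trusted curator who is told the statistic in advance can often lose nothing asymptotically [22]. A publisher does not know which kernel, model or estimator will be used, and cannot spend more privacy budget on each new request. To our knowledge, earlier releases either restrict the analyses in advance or pay in variance or bias.

We show that the loss can be zero, to first order, for all asymptotically linear estimators at once. Under their usual conditions these include maximum likelihood and other M-estimators, U-statistics, class ratio estimators, and doubly robust estimators with learned nuisance functions. Our contributions are:

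1. We give a single release, consisting of noisy counts for a few sets and a noisy label for each record, from which every such estimator can be reconstructed up to a vanishing fraction of the N^{-1/2} sampling scale (Theorem 1). The influence function need not be known.
2. We show that simple weights computed from the release reproduce the empirical distribution on every Donsker class, with no assumption on label probabilities. They match the fully supervised kernel estimator of class ratios on all test sets simultaneously (Theorem 2 and Corollary 1).
3. We characterize the privacy levels and numbers of owners for which lossless publication is possible. We also show that it is impossible for continuous labels and for private features, the two extensions proposed in [15] (Theorem 3).

Section 2 gives the mechanism and the main theorem, Section 3 treats class ratios, and Section 4 proves the converse. Sections 5 and 6 discuss earlier work and conclude.

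## 2. ESTIMATION FROM PUBLISHED LABELS

### 2.1 Problem statement

Let $\mathcal X$ be a separable metric space and $\mathcal Y=\{1,\dots,c\}$. The records $z_i=(x_i,y_i)$, $i\le N$, are i.i.d. from an unknown $P$. They are divided among $K_N$ owners, each holding at least one, by a public rule that may use features but not labels. All features are public. Each owner independently publishes a randomized function of the features and its own labels. Together these outputs form the *release* $Z$.

The release is $(\epsilon,\delta)$-*label-private* [4, 8] if
$$\Pr[Z\in B\mid D]\le e^\epsilon\Pr[Z\in B\mid D']+\delta$$
for all events $B$ and all datasets $D,D'$ that differ in one label.

An estimator $T=(T_n)$ is a sequence of measurable maps $T_n:(\mathcal X\times\mathcal Y)^n\to\mathbb R^d$. It is *asymptotically linear at $P$* if
$$T_n(z_1,\dots,z_n)=\theta+\frac1n\sum_{i=1}^n\psi(z_i)+o_P(n^{-1/2}),\qquad P\psi=0,\quad P|\psi|^2<\infty. \tag{1}$$
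Here $Pg$ denotes $\int g\,dP$. Both $\theta$ and the influence function $\psi$ may depend arbitrarily on $P$.

**Definition.** A sequence of releases is *lossless* on a class $\mathcal P$ if, for every estimator $T$, there are functions $\tilde T_N$ of the features and the release such that
$$\tilde T_N-T_N(z_1,\dots,z_N)=o_P(N^{-1/2})$$
at every $P\in\mathcal P$ where $T$ is asymptotically linear.

The release is thus fixed before $T$ is chosen. For $\kappa>0$, let $\mathcal P_\kappa$ be the class of distributions satisfying
$$P(y\mid x)\ge\kappa\quad\text{for all } y \text{ and almost all } x. \tag{$\mathcal A1$}$$

### 2.2 Existing mechanisms

One standard option is to perturb each label separately. Averages can then be estimated without bias, but their variance grows by a constant factor.

The other is to publish counts on large sets. The noise is then negligible, but the association between features and labels inside a set is lost. Without smoothness, the resulting bias can far exceed $N^{-1/2}$.

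Theorem 3 shows that neither option alone can be lossless. We combine them.

### 2.3 Our mechanism

Assume $K_N=o(N)$. Fix a dense sequence $o_1,o_2,\dots$ in $\mathcal X$ and integers $J=J_N\to\infty$ with $J_NK_N=o(N)$. Call the first $N_0=\lceil\sqrt N\rceil$ records the *pilot*. Put two non-pilot records in the same set if they have the same owner and the same nearest point among $o_1,\dots,o_J$, with ties broken by index. This gives $M\le J_NK_N$ nonempty sets, formed without looking at labels.

Let $e_i\in\mathbb R^c$ be the indicator vector of $y_i$. For each record $i$ and each set $S$, the owner publishes
$$\tilde e_i=e_i+\xi_i,\qquad \tilde\eta_S=\sum_{i\in S}e_i+\zeta_S. \tag{2}$$
The noise vectors are independent. Each is made by drawing $c$ independent Laplace variables of scale $4/\epsilon$ and subtracting their average. It therefore sums to zero and has covariance at most $\sigma^2I$, where $\sigma^2=32/\epsilon^2$.

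Changing one label changes the noiseless output by at most 4 in $\ell_1$ norm. Centering the noise is post-processing, since the coordinate sums $1$ and $|S|$ are public. Hence (2) is $(\epsilon,0)$-label-private by the Laplace mechanism [8].

The analyst reconciles the two parts by forming the weights
$$w_i=\tilde e_i+\frac1{|S|}\Big(\tilde\eta_S-\sum_{j\in S}\tilde e_j\Big)\qquad(i\in S), \tag{3}$$
with $w_i=\tilde e_i$ on the pilot. For a function $g$ on $\mathcal X\times\mathcal Y$, write $g[x]=(g(x,1),\dots,g(x,c))$ and $\|g\|_*^2=\mathbb E|g[x]|^2$. Define
$$P_Ng=\frac1N\sum_i g(z_i),\qquad \tilde P_Ng=\frac1N\sum_i\langle w_i,g[x_i]\rangle .$$
Under $\mathcal A1$ we have $\|g\|_*^2\le P|g|^2/\kappa$.

### 2.4 Main result

**THEOREM 1.** *For every $\epsilon>0$, the release (2) is $(\epsilon,0)$-label-private and is lossless on $\mathcal P_\kappa$ for every $\kappa>0$. The reconstruction $\tilde T_N$ uses only the features, the release, the numbers $\epsilon$ and $\kappa$, and evaluations of the maps $T_n$.*

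#### 2.4.1 Properties of the release

First, the analyst recovers the realized value of the estimator, which is more than recovering its limit law. Any finite collection of analyses therefore keeps its joint limit law. The proof also supplies a consistent variance estimate, so confidence intervals keep their asymptotic width and coverage.

Second, the conclusion persists along contiguous alternatives, since applying the same mechanism preserves contiguity. Efficient regular estimators are asymptotically linear [23, Lemma 25.23]. So in any submodel of $\mathcal P_\kappa$, an efficiency bound attained from the true labels is also attained from (2).

Third, the estimator may use the analyst's own data, such as a test set. Attach to each record an independent i.i.d. item $x_i'$, and suppose the influence function has the usual two-sample form $\psi_1(x,y)+\psi_2(x')$. The proof applies with $(x,x')$ as the feature. Lemma 1 is needed only for $\psi_1$, because $w_i-e_i$ sums to zero.

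The theorem concerns each fixed pair $(T,P)$ and asserts no uniform rate. The black-box reconstruction takes exponential time. Section 3 gives a cheap alternative for many common estimators.

#### 2.4.2 Proof of Theorem 1

Working coordinate by coordinate, we may assume that $T$ is real-valued. Lemma 1 handles sample means. For a general $T$ we do not know $\psi$, and (1) says nothing about the behavior of $T$ on noisy labels. Lemma 2 transfers square-integrable statistics to the noisy labels. Lemma 3 uses it to transfer $T$, whose remainder need have no moments. Lemma 4 recovers $\psi$, which lets us cancel the noise using the set counts.

**LEMMA 1.** *Let $P$ be arbitrary, and let $g$ take values in a separable Hilbert space, with $\|g\|_*<\infty$. Then $N\,\mathbb E|\tilde P_Ng-P_Ng|^2\to0$.*

PROOF. Put $g_i=g[x_i]$, and let $\bar g_S$ be its average over $S$. By (3),
$$N(\tilde P_N-P_N)g=\sum_{i\le N_0}\langle\xi_i,g_i\rangle+\sum_S\Big(\sum_{i\in S}\langle\xi_i,g_i-\bar g_S\rangle+\langle\zeta_S,\bar g_S\rangle\Big).$$
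Given the features, this has second moment at most $\sigma^2\mathcal E(g)$, where
$$\mathcal E(g)=\sum_{i\le N_0}|g_i|^2+\sum_S\Big(\sum_{i\in S}|g_i-\bar g_S|^2+|\bar g_S|^2\Big)\le\sum_i|g_i|^2. \tag{4}$$

Suppose first that $g$ is bounded and Lipschitz in $x$. The average minimizes the sum of squared deviations, so comparison with the value at the center of each set gives
$$\mathcal E(g)\le C_g\Big(N_0+M+\sum_i\min\{1,\operatorname{dist}(x_i,\{o_1,\dots,o_J\})^2\}\Big).$$
Its expectation is $o(N)$ by dominated convergence.

In general, $\sqrt{\mathcal E}$ is a seminorm. For any bounded Lipschitz $g'$, (4) therefore gives $\limsup N^{-1}\mathbb E\,\mathcal E(g)\le2\|g-g'\|_*^2$. Such $g'$ are dense in this norm. □

For the rest of the section, fix $P\in\mathcal P_\kappa$ at which (1) holds, and put $A=\lceil1+\sigma^2/\kappa\rceil$. Given fixed disjoint index groups $G_1,\dots,G_n$ of size $s$, define the signed measures
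$$\hat P_j=\frac1s\sum_{i\in G_j}\sum_{y}\tilde e_{iy}\,\delta_{(x_i,y)}.$$
They are independent, have total mass one, and have expectation $P$. For a function $f$ of $n$ records, the analyst can compute the finite sum
$$Lf=\int f\,d\hat P_1\cdots d\hat P_n .$$
By $\mathcal A1$, changing $f$ on a $P^n$-null set leaves $Lf$ unchanged almost surely.

**LEMMA 2.** *If $s\ge A$ and $f\in L^2(P^n)$ is complex-valued, then $\mathbb E\,Lf=\mathbb Ef$ and $\operatorname{Var}(Lf)\le(A/s)\operatorname{Var}(f)$. In particular, $\mathbb E|Lf|^2\le\mathbb E|f|^2$.*

PROOF. Put $\lambda=A/s$. For one record,
$$\mathbb E|\langle\tilde e_i,g[x_i]\rangle|^2\le P|g|^2+\sigma^2\|g\|_*^2\le A\,P|g|^2.$$
Hence $\mathbb E|\hat P_jg|^2\le\lambda P|g|^2$ whenever $Pg=0$.

Take the orthogonal Hoeffding decomposition $f=\sum_{I\subseteq[n]}f_I$ [9]. Here $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Applying the last inequality to one coordinate at a time, conditionally on the other groups, gives
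$$\mathbb E|Lf_I|^2\le\lambda^{|I|}\,\mathbb E|f_I|^2.$$
Since each $\hat P_j$ has mass one, $Lf_I$ depends only on the groups in $I$. It has mean zero in each of those groups, so the terms $Lf_I$ are orthogonal. Summing over nonempty $I$ proves the claim. □

**LEMMA 3.** *The analyst can compute $\check T$ such that*
$$\check T=\theta+\frac1N\sum_{i=1}^N\langle\tilde e_i,\psi[x_i]\rangle+o_P(N^{-1/2}).$$

PROOF. Use $m=\lfloor N/A\rfloor$ groups of size $A$. Define
$$F(t)=L\big(e^{\mathrm it\sqrt m\,T_m}\big),\qquad H(u)=\operatorname{Re}\int_{-1}^1F(t)e^{-\mathrm itu}\,dt.$$
The function $H$ is bounded and continuous. Let $\hat u$ be the first rational, in a fixed enumeration, with $H(\hat u)>\sup H-1/N$. Put $\check T=\hat u/\sqrt m$.

*Removing the remainder.* Replacing $T_m$ by its linear part turns $F$ into
$$F_0(t)=e^{\mathrm it\sqrt m\,\theta}\prod_{j=1}^m\hat P_j\,e^{\mathrm it\psi/\sqrt m}.$$
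Let $R_m$ be the remainder in (1). For $|t|\le1$, Lemma 2 gives
$$\mathbb E|F(t)-F_0(t)|^2\le\mathbb E\min\{4,mR_m^2\}\to0.$$
Thus $\int_{-1}^1|F-F_0|\,dt=o_P(1)$.

*Expanding the product.* Put $a_j=\hat P_j\psi$ and $b_j=\hat P_j\psi^2$. These pairs are i.i.d., with a law that does not depend on $N$. They satisfy $\mathbb Ea_j=0$, $\mathbb Ea_j^2<\infty$, $\mathbb E|b_j|<\infty$ and $\mathbb Eb_j=P\psi^2$. The $j$th factor in $F_0$ is $1+D_j(t)$, where
$$D_j(t)=\frac{\mathrm ita_j}{\sqrt m}-\frac{t^2b_j}{2m}+r_j(t),\qquad
\sup_{|t|\le1}|r_j(t)|\le\frac1m\int\min\Big\{\psi^2,\frac{|\psi|^3}{\sqrt m}\Big\}\,d|\hat P_j|.$$
For $g\ge0$, assumption $\mathcal A1$ gives $\mathbb E\int g\,d|\hat P_j|\le(1+\sigma)Pg/\kappa$. So $\sum_j\sup_t|r_j(t)|=o_P(1)$ by dominated convergence.

The moment conditions imply $\max_j|a_j|=o_P(\sqrt m)$ and $\max_j|b_j|=o_P(m)$. With the law of large numbers, this shows that uniformly in $|t|\le1$,
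$$\max_j|D_j|=o_P(1),\qquad\sum_j|D_j|^2=O_P(1),\qquad\sum_jD_j^2=-t^2\mathbb Ea_1^2+o_P(1).$$
Expanding $\log(1+D_j)$ to second order now yields, again uniformly,
$$F_0(t)=e^{\mathrm it\Lambda}e^{-vt^2/2}+o_P(1),\qquad
\Lambda=\sqrt m\,\theta+\frac1{\sqrt m}\sum_ja_j,\quad v=P\psi^2-\mathbb Ea_1^2 .$$

*Locating the maximum.* It follows that $\sup_u|H(u)-H_0(u-\Lambda)|=o_P(1)$, where
$$H_0(u)=\int_{-1}^1\cos(tu)\,e^{-vt^2/2}\,dt.$$
This continuous function vanishes at infinity and has a unique, positive maximum at zero. Hence $\hat u=\Lambda+o_P(1)$.

Finally, $m^{-1}\sum_ja_j$ is the average of $\langle\tilde e_i,\psi[x_i]\rangle$ over all but fewer than $A$ records. It differs from the full average by $O_P(1/N)$. □

**LEMMA 4.** *From the pilot alone, the analyst can compute a function $\hat\psi$ with $\|\hat\psi-\psi\|_*=o_P(1)$.*

PROOF. Let $k=\lfloor N_0^{1/3}\rfloor$, and form $k$ groups of size $k^2$ inside the pilot. For large $N$ we have $k^2\ge A$. Put $h=e^{\mathrm i\sqrt k\,T_k}$ and $\hat h=Lh$. Let $\hat h(z)$ be the same integral with $\hat P_j$ replaced by $\delta_z$, averaged over $j\le k$. Define
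$$\hat\psi(z)=\sqrt k\,\operatorname{Im}\frac{\hat h(z)-\hat h}{\hat h},$$
with $\hat\psi=0$ if $\hat h=0$. Multiplying $h$ by a unimodular constant does not affect $\hat\psi$, so we may analyze the case $\theta=0$.

Let $\bar h=\mathbb Eh$ and $\bar h(z)=k^{-1}\sum_j\mathbb E[h\mid z_j=z]$. By Lemma 2, $\hat h$ and each $\hat h(z)$ have these means and variance at most $A/k^2$. Therefore
$$\sqrt k\,|\hat h-\bar h|+\sqrt k\,\|\hat h(\cdot)-\bar h(\cdot)\|_{L^2(P)}=o_P(1). \tag{5}$$

By (1), $h=\prod_je^{\mathrm i\psi(z_j)/\sqrt k}+r$ with $\mathbb E|r|^2\to0$. Put $\varphi=Pe^{\mathrm i\psi/\sqrt k}$ and $r_j(z)=\mathbb E[r\mid z_j=z]-\mathbb Er$. Then
$$\bar h(z)-\bar h=\varphi^{k-1}\big(e^{\mathrm i\psi(z)/\sqrt k}-\varphi\big)+\frac1k\sum_jr_j(z).$$
Orthogonality gives $\sum_jP|r_j|^2\le\mathbb E|r|^2$, so the last term has squared norm $o(1/k)$.

Also $1-\varphi=O(1/k)$, and both $\varphi^{k-1}$ and $\bar h$ tend to $\gamma=e^{-P\psi^2/2}>0$. By dominated convergence, $\sqrt k(e^{\mathrm i\psi/\sqrt k}-1)\to\mathrm i\psi$ in $L^2(P)$. Hence $\sqrt k(\bar h(\cdot)-\bar h)\to\mathrm i\gamma\psi$ in $L^2(P)$. Together with (5) and $\mathcal A1$, this proves the lemma. □

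This argument also shows that $-2\ln|\hat h|$ consistently estimates the asymptotic variance $P\psi^2$.

We can now define the reconstruction:
$$\tilde T_N=\check T+\frac1N\sum_i\langle w_i-\tilde e_i,\hat\psi[x_i]\rangle .$$
Put $g=\hat\psi-\psi$. Lemma 3 and (3) give
$$\tilde T_N=\theta+\tilde P_N\psi+\frac1N\sum_S\Big\langle\zeta_S-\sum_{i\in S}\xi_i,\ \bar g_S\Big\rangle+o_P(N^{-1/2}).$$
Condition on the pilot, including its noise, and on all features. The sum over $S$ then has second moment at most
$$\sigma^2\sum_S(|S|+1)|\bar g_S|^2\le2\sigma^2\sum_{i>N_0}|g[x_i]|^2.$$
Averaging over the non-pilot features bounds this by $2\sigma^2N\|g\|_*^2$, which is $o_P(N)$ by Lemma 4. The sum is therefore $o_P(\sqrt N)$.

By Lemma 1, $\tilde P_N\psi=P_N\psi+o_P(N^{-1/2})$. Comparison with (1) proves Theorem 1. □

## 3. PLUG-IN ESTIMATION

The weights (3) take $O(Nc)$ time to compute. Many estimators can use them directly in place of the labels, and $\mathcal A1$ is then unnecessary.

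**THEOREM 2.** *Let $P$ be arbitrary, with feature marginal $P_X$. Let $\mathcal G$ be a countable class of real functions such that, for each $y$, the class $\{g(\cdot,y):g\in\mathcal G\}$ is $P_X$-Donsker with bounded means. Then*
$$\sup_{g\in\mathcal G}|\tilde P_Ng-P_Ng|=o_P(N^{-1/2}).$$

PROOF. It suffices to fix $y$ and treat $\mathcal F=\{g(\cdot,y):g\in\mathcal G\}$. We drop the subscript $y$ from the weights and noise. For $v\in\mathbb R^N$ and $r>0$, define the seminorm
$$\|v\|_r=\sup\Big\{N^{-1/2}\Big|\sum_iv_i(f-f')(x_i)\Big|:\ f,f'\in\mathcal F,\ \|f-f'\|_{L^2(P_X)}\le r\Big\}.$$
We use two standard facts [24, Lemmas 2.3.11 and 2.9.1]. The class $\mathcal F$ is totally bounded in $L^2(P_X)$. Also, for i.i.d. centered multipliers $\xi_i$ that are independent of the features and have a finite third moment, $\lim_{r\to0}\limsup_N\mathbb E\|\xi\|_r=0$.

Given the features, write $w-e=\xi-v'+v''$. Both $v'$ and $v''$ vanish on the pilot. On a set $S$ they equal $|S|^{-1}\sum_{j\in S}\xi_j$ and $\zeta_S/|S|$, respectively.

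The vector $v'$ is the conditional expectation of $\xi$ given its sums over the sets. For $v''$, place each $\zeta_S$ at a uniformly random position of $S$, and fill all remaining positions with fresh noise. The resulting vector has the law of $\xi$, and its conditional expectation given $\zeta$ is $v''$. Jensen's inequality gives $\mathbb E\|w-e\|_r\le3\,\mathbb E\|\xi\|_r$.

Apply Lemma 1 to a finite $r$-net of $\mathcal F$, and then let $r\to0$. □

### 3.1 Class ratio estimation

Let $\Phi$ be a bounded measurable feature map into a separable Hilbert space. Suppose each class has positive probability and the means $\mu_y=\mathbb E[\Phi(x)\mid y]$ are linearly independent. Given true labels, the maximum mean discrepancy estimator [14] for an unlabeled set $U$ is
$$\hat\rho(U)=\arg\min_{\rho\in\Delta_c}\frac12\Big\|\sum_y\rho_y\hat\mu_y-\frac1{|U|}\sum_{x\in U}\Phi(x)\Big\|^2,$$
where $\hat\mu_y$ is the empirical class mean and $\Delta_c$ is the probability simplex. Define $\tilde\rho(U)$ in the same way from $\tilde\mu_y=\sum_iw_{iy}\Phi(x_i)/\sum_iw_{iy}$.

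**COROLLARY 1.** *For every such $P$ and $\Phi$,*
$$\sup_U\|\tilde\rho(U)-\hat\rho(U)\|=o_P(N^{-1/2}),$$
*where $U$ ranges over all finite nonempty test sets.*

PROOF. Lemma 1, applied to the numerators and denominators, gives $\tilde\mu_y-\hat\mu_y=o_P(N^{-1/2})$. The gradients of the two objectives therefore differ by $o_P(N^{-1/2})$, uniformly in $\rho$ and $U$. With probability tending to one, the first objective is $\lambda$-strongly convex for a fixed $\lambda>0$. Adding the two first-order optimality inequalities bounds $\lambda\|\tilde\rho-\hat\rho\|$ by the largest gradient difference. □

The owners need not know the kernel or the test sets. They also need not create sets with skewed labels, so the trade-off between skew and privacy found in [15] does not arise.

## 4. LIMITS OF LOSSLESS PUBLICATION

We now show that the hypotheses of Theorem 1 are needed, whatever the mechanism and the analyst's computing power.

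**THEOREM 3.** *Let $\mathcal X=[0,1]$, $\sup_N\epsilon_N<\infty$ and $\delta_N\to0$. Consider $(\epsilon_N,\delta_N)$-label-private releases.*

1. *For finite $c\ge2$ and $0<\kappa<1/c$, a release lossless on $\mathcal P_\kappa$ exists if and only if $\liminf\epsilon_N>0$ and $K_N=o(N)$.*
2. *For finite $c\ge2$, no release is lossless on the class of all $P$ with $P(y\mid x)>0$.*
3. *For labels in $[0,1]$, no release is lossless on the class of joint densities with values in $[1/2,3/2]$.*
4. *For $c=2$, no release computed from the label counts of $o(N)$ disjoint sets chosen from the features is lossless on $\mathcal P_{1/4}$. This holds even for exact, non-private counts.*

Part 3 also rules out protecting the features. Identify $y\in[0,1)$ with the binary label $\lfloor2y\rfloor$ and a second feature $2y-\lfloor2y\rfloor$. The distributions then lie in $\mathcal P_{1/4}$, and a release that protects entire records protects $y$.

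The proof hides a signal in the labels behind a random key, which the analyst knows and the publisher does not. We first bound how much of that signal a release can carry.

**LEMMA 5.** *Let $\nu$ be a label distribution with disjoint events $B_1,B_1',\dots,B_k,B_k'$ such that $0<q=\nu(B_a)\le\nu(B_a')$. Let $(r_i,y_i)$, $i\le n$, be independent, with $r_i$ uniform on $\{\pm1\}^k$. Given $r_i$, let $y_i$ have law*
$$\nu+bq\sum_ar_{ia}\big(\nu(\cdot\mid B_a)-\nu(\cdot\mid B_a')\big),\qquad|b|\le1. \tag{6}$$
*If $Z$ is an $(\epsilon,\delta)$-private function of these labels, then*
$$I(r;Z)\le16\,nkq\,b^2\omega,\qquad\omega=q(e^\epsilon-1)^2+\delta .$$

PROOF. By independence and data processing,
$$I(r;Z)=\sum_iI(r_i;Z,r_{<i})\le\sum_iI(r_i;Z,y_{-i})=\sum_iI(r_i;Z\mid y_{-i}).$$
Fix $y_{-i}$, and let $W$ be the law of $Z$ when $y_i\sim\nu$. Let $u_a$ and $u_a'$ be the densities of $Z$ relative to $W$ when $y_i$ is conditioned on $B_a$ and $B_a'$, respectively.

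Each such density $u$ is at most $1/q$. Put $D=(u-e^\epsilon)_++(e^{-\epsilon}-u)_+$. Privacy gives $\int D\,dW\le2\delta$. Since $D\le1/q$ and $|u-1|\le e^\epsilon-1+D$,
$$\int(u-1)^2\,dW\le2(e^\epsilon-1)^2+4\delta/q.$$
Given $r_i$, the density of $Z$ is $1+bq\sum_ar_{ia}(u_a-u_a')$. Relative entropy is at most $\chi^2$ divergence, so averaging over $r_i$ bounds the $i$th term by
$$b^2q^2\sum_a\int(u_a-u_a')^2\,dW\le16\,kq\,b^2\omega.\qquad\square$$

### 4.1 Proof of Theorem 3

Sufficiency in part 1 is Theorem 1. One construction proves all the remaining claims except the bound on the number of owners. It produces a sample mean whose expectation cannot even be estimated at rate $N^{-1/2}$.

**The construction.** Let $x$ be uniform, and put $X_l=(2^{-l},2^{1-l}]$ for $l\ge1$. On $X_l$, take a label law $\nu_l$ with events as in Lemma 5 and parameters $k_l,q_l$. These define a base distribution $P^0$.

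Cut $X_l$ into equal intervals, and give each an independent uniform key $r(x)\in\{\pm1\}^{k_l}$. Define
$$f_l(x,y)=\mathbf 1_{X_l}(x)\sum_ar_a(x)\Big(\mathbf 1_{B_a}(y)-\frac{q_l}{\nu_l(B_a')}\mathbf 1_{B_a'}(y)\Big).$$
Then $|f_l|\le1$, and $f_l$ has conditional mean zero given $x$ under $P^0$. The number $V_l=P^0f_l^2$ is at least $2^{-l}k_lq_l$ and depends on neither the keys nor the intervals.

Fix a small $b_0\in(0,1/2]$. We choose increasing sample sizes $N_l$ so large that
$$b_l=4^l/\sqrt{N_lV_l}\le b_0.$$
We then use enough intervals that, among $N_l$ features, two share an interval of $X_l$ with probability at most $2^{-l}$.

For $s\in\{\pm1\}^{\mathbb N}$, let $P^s$ have density $1+\sum_ls_lb_lf_l$ relative to $P^0$. The function $f=\sum_l2^{-l}f_l/\sqrt{V_l}$ is square-integrable under every $P^s$. Its sample mean is thus asymptotically linear at every $P^s$, with limit
$$\theta(s)=\sum_l s_l\,2^l/\sqrt{N_l}.$$

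**Bounding the information.** Take $N=N_l$. Condition on the features, and on the keys and signs at all other levels. If no interval of $X_l$ is shared, the labels there follow (6) with $b=s_lb_l$. The other labels act as independent randomness in the mechanism.

Let $I_l$ be the mutual information between $Z$ and the keys at the features in $X_l$, set to zero if an interval is shared. By symmetry it does not depend on $s_l$. We arrange that
$$\mathbb EI_l\le16\cdot4^{-l}. \tag{7}$$
Lemma 5 gives $\mathbb EI_l\le16N_lV_lb_l^2\omega_l=16^{l+1}\omega_l$, where $\omega_l=q_l(e^{\epsilon_{N_l}}-1)^2+\delta_{N_l}$. So it suffices to make $\omega_l\le64^{-l}$:

- *Part 1, when $\liminf\epsilon_N=0$.* Take $\nu_l$ uniform, $k_l=1$, $B_1=\{1\}$ and $B_1'=\{2\}$. Choose $N_l$ along a subsequence where $\epsilon_N\to0$. Taking $b_0\le1-c\kappa$ puts every $P^s$ in $\mathcal P_\kappa$.
- *Part 2.* Use the same events, but give label 1 a sufficiently small probability $q_l$, with the other labels equally likely. Then take $N_l$ large.
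- *Part 3.* Take $\nu_l$ uniform, and divide the label space into $2k_l$ intervals of length $q_l=1/(2k_l)$. Take $k_l$ large, and then $N_l$ large.

For part 4, use the first choice with $c=2$ and $b_0=1/2$. Within $X_l$, labels and keys are then uniform signs with correlation $\pm b_l$. A binary symmetric channel with this correlation contracts mutual information by $b_l^2$ [1]. Summing over the records in $X_l$,
$$I(r;Z)\le\sum_iI(r_i;Z,y_{<i})\le b_l^2\sum_iI(y_i;Z,y_{<i})=b_l^2\,I(y;Z).$$
With $M=o(N)$ disjoint sets, $I(y;Z)\le M\ln(1+N/M)=o(N)$. Since $b_l^2=32^l/N_l$, (7) holds for large enough $N_l$.

**The contradiction.** For fixed keys, consider the laws of the features and release at $N=N_l$ under $s_l=1$ and $s_l=-1$. Let $\tau_l$ be their total variation distance, averaged over uniform values of the other signs.

When no interval is shared, averaging over the level-$l$ keys gives the same law under both signs. Pinsker's inequality and (7) therefore give
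$$\mathbb E\tau_l\le2^{-l}+\sqrt{2\,\mathbb EI_l}\le7\cdot2^{-l}.$$
This is summable, so we can fix keys for which $\tau_l\to0$. That fixes $f$.

Flipping $s_l$ moves $\theta(s)$ by $2^{l+1}/\sqrt{N_l}$. Hence, for any estimator and uniformly random $s$,
$$\Pr\big[\sqrt{N_l}\,|\tilde T_{N_l}-\theta(s)|\ge2^l\big]\ge(1-\tau_l)/2 .$$
A lossless release would give an estimator with $\sqrt N(\tilde T_N-\theta(s))$ bounded in probability for each $s$. The left side would then tend to zero by dominated convergence, a contradiction.

**Too many owners.** Suppose $K_N\ge\alpha N$ along a subsequence, for some $\alpha>0$. Let labels be uniform and independent of the features, and let $T_N$ be the fraction of records with label 1.

Select one record per owner, and call it eligible if its label is 1 or 2. Condition on the features, on which records are eligible, and on all other labels. For an eligible record, the owner's two possible output laws have total variation distance at most $1-e^{-\epsilon_N}(1-\delta_N)$. For large $N$ they therefore share a component of some fixed mass $\beta>0$. Equivalently, with probability $\beta$ the owner ignores that label, independently of the label and of the other owners.

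Reveal which labels were ignored, along with all other labels. With probability tending to one, at least $\alpha\beta N/c$ labels remain independent and uniform on $\{1,2\}$, given everything revealed and the release. Binomial anti-concentration gives, for every $a>0$ and along the subsequence,
$$\Pr\big[|\tilde T_N-T_N|\le a/\sqrt N\big]\le Ca+o(1),$$
with $C$ independent of $a$. For small $a$ this contradicts losslessness. □

## 5. RELATED WORK

The setting of private labels, several owners and an outside learner is taken from [15]. As with the publisher considered there, our owners hold individual labels.

Smith [22] showed that a broad class of asymptotically normal statistics have private versions with the same limit law. That result protects entire records, but the curator must know the statistic and spends budget on each one. Other releases serve a parametric model [2] or a kernel space [12] fixed in advance. The curated bags of Chen et al. [5] give lossless learning from aggregate labels when the bags are matched to the model. In Theorem 1 the release precedes all such choices, and Theorem 3 shows that this cannot be achieved while protecting entire records.

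Locally private releases can be reused freely. Randrianarisoa, Steinberger and Szabó [20] construct one that attains the locally private minimax rates for many functionals. Kormos and van der Vaart [18] study efficiency relative to the privatized observations. Our benchmark is the unperturbed data. For convex optimization with locally private labels, Chua et al. [6] prove that a factor of order $\sqrt c/\epsilon$ in worst-case error is unavoidable when $\epsilon\le1$.

The closest mechanism is that of Esfandiari et al. [10], who combine noisy label distributions on feature clusters with randomized individual labels. Their risk bounds trade a multiplicative factor against a bias governed by cluster heterogeneity. Javanmard, Mirrokni and Pouget-Abadie [16] use a related mechanism to reduce the variance of treatment effect estimates. Combining the two kinds of information is thus not our idea. The reconstruction theorem and its converse are what we add.

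Several proof ingredients also have precedents. Reconciling noisy counts follows Hay et al. [13]. Unbiased evaluation on noisy data appears in [19] and, for U-statistics, in [3]. Estimating location from a characteristic function is classical [11]. Klaassen [17] showed, with clean data, that locally asymptotically linear estimators allow their influence functions to be estimated. Lemma 5 adapts local privacy information bounds [7] and the use of random queries against non-interactive mechanisms [8]. The multiscale construction is in the spirit of Robins and Ritov [21].

## 6. CONCLUSION

With finitely many labels whose probabilities are bounded below, one private publication preserves every asymptotically linear estimator to first order. This holds at any fixed privacy level, provided the average number of records per owner grows. Neither set counts nor separately randomized labels suffice, but their combination does. Continuous labels and private features necessarily force a restriction on the analyses or the distributions. It remains to identify the largest natural class of estimators whose reconstruction takes polynomial time.

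## 7. REFERENCES

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

[2] J. Awan and Z. Cai. One step to efficient synthetic data. arXiv:2006.02397, 2020.

[3] J. Bell, A. Bellet, A. Gascón, and T. Kulkarni. Private protocols for U-statistics in the local model and beyond. arXiv:1910.03861, 2019.

[4] K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In *COLT*, 2011.

[5] L. Chen, G. Fu, A. Karbasi, and V. Mirrokni. Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557, 2023.

[6] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

[7] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

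[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

[10] H. Esfandiari, V. Mirrokni, U. Syed, and S. Vassilvitskii. Label differential privacy via clustering. arXiv:2110.02159, 2021.

[11] A. Feuerverger and R. Mureika. The empirical characteristic function and its applications. *Annals of Statistics*, 5, 1977.

[12] R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 14, 2013.

[13] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3, 2010.

[14] A. Iyer, S. Nath, and S. Sarawagi. Maximum mean discrepancy for class ratio estimation: Convergence bounds and kernel selection. In *ICML*, 2014.

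[15] A. Iyer, J. S. Nath, and S. Sarawagi. Privacy-preserving class ratio estimation. In *KDD*, 2016.

[16] A. Javanmard, V. Mirrokni, and J. Pouget-Abadie. Causal inference with differentially private (clustered) outcomes. arXiv:2308.00957, 2023.

[17] C. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*, 15, 1987.

[18] M. Kormos and A. van der Vaart. Private rate-double-robust inference. arXiv:2606.20427, 2026.

[19] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

[20] T. Randrianarisoa, L. Steinberger, and B. Szabó. Towards multi-purpose locally differentially-private synthetic data release via spline wavelet plug-in estimation. arXiv:2508.13969, 2025.

[21] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

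[22] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In *STOC*, 2011.

[23] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[24] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
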